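# How Many Trees Can the S'MoRE Router Reach? Tight Bounds on Structural Flexibility without an Ideal Router

Claude

*Autonomous unpublished manuscript*

**Abstract.** S'MoRE arranges low-rank experts in $L$ layers and routes each token through a tree of them. With $s$ experts per layer and fan-out $f$, its structural flexibility is $2^{\Theta(f^L)}$. This count assumes an ideal router, while its efficiency analysis assumes a compact one. We determine how many trees the actual router can select as the token varies. We fix $s>f\ge2$ and consider noise-free top-$f$ gates with real weights. If the router reads a $D$-dimensional token projection and has one hidden layer of $H$ ReLU neurons per level, the logarithm of the largest attainable number of trees is

$$\Theta\Big(\min\Big\{D\big(L+\log(1+H/D)\big),\ \sum_{n=0}^{L-1}\min\{f^n,\,H(n+1)\}\Big\}\Big),$$

uniformly in $D$, $H$ and $L$. A router of fixed size therefore loses one of the two exponentials. Reaching every tree takes width exactly of order $f^L/L$. The matching construction makes each neuron account for $\Omega(L)$ routing decisions on average, and rests on a new lemma about monochromatic runs in random linear orderings of paths. For routers whose scores are additive in the token and the ancestors, we find the exact maximum, and show that they never connect the same multiset of experts in two different ways.

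## 1 Introduction

Parameter-efficient fine-tuning must obtain capacity from few trainable parameters. Mixtures of low-rank experts do so by giving different tokens different experts. S'MoRE (Zeng et al., 2025) also lets tokens connect their experts differently. Its Theorem 3.4 shows that suitable expert weights give distinct outputs on all

$$\Gamma=\binom sf^{(f^L-1)/(f-1)}$$

routing trees. Its Theorem 3.3 bounds the corresponding count for the flat baseline, MoMOR, by a quantity of order $2^{\Theta(L)}$.

Both theorems explicitly assume an ideal router. The implemented router projects the token to a few dozen dimensions, appends the keys of the ancestors, and applies a small MLP. All nodes of a level share this MLP and this token, so their decisions cannot vary independently. A tree that no token selects adds no capacity.

How much of $\Gamma$ survives, and how large must the router be to recover all of it?

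**Proposed work.** We define the *reachable flexibility* of a router as the number of trees it selects over all tokens. For fixed $s>f\ge2$ and noise-free gates, we prove three main results.

1. A router whose scores are a token term plus an ancestor term reaches at most one tree for each list of expert multiplicities. An affine router attains this bound (Theorem 4.1).
2. For ReLU routers with any fixed number of hidden layers, the least width that reaches every tree is $\Theta(f^L/L)=\Theta(\log\Gamma/\log\log\Gamma)$ (Theorem 4.2).
3. For one hidden layer, we determine the logarithm of the largest reachable flexibility up to a constant factor, for every token dimension, width and depth (Theorem 4.3).

The limits on MLP routers follow from standard counting. Most of the work goes into showing that these limits are attained. The natural construction spends a few neurons on each routing decision and misses the optimum by a factor of $L$.

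## 2 Related Work

**Structured mixtures.** Hierarchical gating goes back to Jordan and Jacobs (1994). Zeng et al. (2025) introduced structural flexibility and analyzed it through the graph isomorphism test (Xu et al., 2019). Their analysis concerns the map from trees to outputs, whereas ours concerns the map from tokens to trees.

**Routing expressivity.** The closest work is by Wong et al. (2026), who ask when a flat low-rank linear router realizes every top-$k$ subset of $M$ experts. At precision $p=\Omega(\log k)$, they bound the required rank between $\Omega(k\log(M/k)/p)$ and $O(k^2\log(M/k))$. Su et al. (2026) count linear regions of flat mixtures, and Nguyen et al. (2026) count their active-set patterns. In those models a token makes one selection per layer. Here it makes exponentially many through shared weights. Our counting follows the layer-by-layer method used by Bartlett et al. (2019). Theorem 4.1 adapts the known correspondence between additive score offsets and optimal assignments (Aurenhammer et al., 1998; see also Lewis et al., 2021).

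**Bias-only learning and random orderings.** If the path is regarded as the router's input, the token only shifts hidden biases. Williams et al. (2025) prove universality of bias-only learning, without tight width bounds. Our construction is a decision list (Rivest, 1987), with a logarithmic saving in the spirit of Lupanov (1958). Its probabilistic part draws on the Poisson behavior of random subset sums (Bauke et al., 2004; Borgs et al., 2005; Bovier and Kurkova, 2005). It also draws on Odlyzko's (1988) theorem that the span of random sign vectors rarely contains further ones. We need exponentially small errors for dense subsets of arbitrary routing trees, and prove the required versions here.

## 3 Preliminaries

Throughout, $s>f\ge2$ are fixed and $Q=\binom sf$. Implicit constants depend only on $s$ and $f$ unless stated otherwise. Logarithms are base 2.

**Tree formulation.** We number levels $n=0,\dots,L-1$ from the root. A *path* $p\in[s]^n$ lists the ancestors of a level-$n$ decision. A tree starts from $P_0=\{\varnothing\}$, assigns an $f$-subset $S_p\subset[s]$ to each $p\in P_n$, and sets
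$$P_{n+1}=\{(p,i):p\in P_n,\ i\in S_p\}.$$
We call $P_n$ an *active set*; it has $f^n$ elements. We call an assignment of $f$-subsets to paths a *coloring*. There are $Q$ colors.

**Router formulation.** Let $x\in\mathbb R^D$ be the down-projected token. A router computes scores $z_n(x,p)\in\mathbb R^s$ and takes $S_p$ to be the top $f$ indices, breaking ties toward smaller indices. Softmax does not affect this choice. Let $e(p)\in\{0,1\}^{ns}$ concatenate the one-hot codes of the letters of $p$. A router of *width* $H$ has

$$z_n(x,p)=C_n\,\mathrm{ReLU}\big(U_nx+V_ne(p)+b_n\big)+c_n,\qquad b_n\in\mathbb R^H. \tag{1}$$

The S'MoRE key-query router with a one-hidden-layer ReLU MLP has this form, because the concatenated ancestor keys are linear in $e(p)$. Conversely, one-hot keys of dimension $s$ realize every instance of Eq. (1).

**Reachable flexibility.** Let $R(D,H,L)$ be the maximum, over all real weights in Eq. (1), of the number of trees selected as $x$ ranges over $\mathbb R^D$. A router is *ideal* if it reaches all $\Gamma$ trees.

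## 4 Reachable Flexibility of S'MoRE

### 4.1 Separable Routers

Call a router *separable* if $z_n(x,p)=u_n(x)+c_n(p)$ for arbitrary functions $u_n$ and $c_n$. Every router with an affine query network is separable.

The *profile* of a tree records how often each expert is selected at each level. At level $n$ it is one of $E(f^n)$ vectors, where
$$E(N)=\#\Big\{m\in\{0,\dots,N\}^s:\ \sum_i m_i=fN\Big\}.$$

**Theorem 4.1.** *If a separable router gives two tokens the same profile, it gives them the same tree. It therefore reaches at most $\prod_{n<L}E(f^n)=2^{\Theta(L^2)}$ trees. Some affine router with $D=sL$ attains this number.*

S'MoRE uses a nonlinear expert activation to distinguish different connections among the same experts. Theorem 4.1 shows that such trees never both occur unless the router is nonlinear too.

### 4.2 Hierarchical MLP Routers

A hidden layer removes this obstruction, at a cost that we can determine.

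**Theorem 4.2.** *There is an ideal router of the form (1) with $D,H=O(f^L/L)$. Conversely, for any $D$, an ideal router whose MLPs have $t$ hidden ReLU layers of width at most $H$ satisfies $tH=\Omega(f^L/L)$.*

The construction fixes $O(f^n/n)$ random linear orderings of the paths at level $n$. The token specifies one interval in each ordering, and a path takes its color from the first interval containing it. We show that a random ordering almost always has $\Omega(n)$ consecutive undecided paths that need the same color, provided a mild spread condition holds. The failure probability is small enough for one set of orderings to serve every tree.

Smaller routers obey the following law.

**Theorem 4.3.** *For all $D,H,L\ge1$, we have $\log R(D,H,L)=\Theta(\min\{G_1,G_2\})$, where*
$$G_1=D\big(L+\log(1+H/D)\big),\qquad G_2=\sum_{n=0}^{L-1}\min\{f^n,\,H(n+1)\}.$$
*In particular, $\log R(m,m,L)=\Theta(\min\{mL,\,f^L\})$.*

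For a router of fixed size, the best possible count is thus $2^{\Theta(L)}$. This is the same type of growth as the MoMOR bound, although the constants in the exponents differ.

Structural flexibility was originally defined by fixing the token and varying the router. Within Eq. (1), this does not restore the second exponential either.

**Proposition 4.4.** *At most $2^{O(HL^3)}$ trees are selected by any router of the form (1) with width $H$, on any token, over all choices of weights.*

### 4.3 Parameter Efficiency

With model dimension $d$ and expert rank $r$, the experts and output projection of S'MoRE have about $2dLsr$ parameters. The router's down-projection has $dD$. By Theorem 4.3, an ideal router of the form (1) with $H=2^{O(L)}$ needs $D=\Omega(f^L/L)$. Its down-projection alone then costs $\Omega(f^L/(rL^2))$ times that budget. At fixed rank and large depth, such a router cannot be both ideal and a small overhead.

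## 5 Numerical Comparison

Table 1 evaluates Theorem 4.1 at $s=4$ and $f=2$, a configuration used by Zeng et al. (2025).

**Table 1.** All trees, compared with the most that a separable router can reach.

| $L$ | $\Gamma$ | Separable maximum |
|---|---|---|
| 2 | 216 | 114 |
| 3 | 279,936 | 9,690 |
| 4 | $6^{15}\approx4.7\times10^{11}$ | 4,738,410 |

The bounds for MLP routers take effect at greater depth. With $D=H=32$ and $L=10$, Eq. (3) below allows at most $2^{1194}$ trees, while $\Gamma>2^{2644}$. At depths 2 and 3, our bounds do not restrict a router of this size.

## 6 Conclusion

For fixed $s>f\ge2$, we determined the reachable flexibility of separable routers exactly, and that of one-hidden-layer ReLU routers up to a constant factor in the exponent. At large depth, a compact router is what limits the number of structures S'MoRE uses. Our constructions use exact real arithmetic and very large constants. They make no claim about routing margins or about what training finds.

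## Appendix A: Proofs

We use the *address* $a(p)=\sum_{r=1}^n p_rs^{r-1}$. It is an injective, integer-valued linear function of $e(p)$, and any two addresses differ by less than $s^n$. We also fix two different colors $S_0$ and $S_1$.

### A.1 Proof of Theorem 4.1

**Uniqueness.** Suppose $x$ and $x'$ have the same profile. By induction, assume they have the same active set $P_n$. Let their selections at level $n$ be $S_p$ and $S'_p$.

Subtract $\delta i$ from score $i$, with $\delta>0$ small. For these two tokens, this removes ties and preserves the selections. If some $S_p\ne S'_p$, then
$$\sum_{p\in P_n}\big\langle u_n(x)+c_n(p),\ \mathbf 1_{S_p}-\mathbf 1_{S'_p}\big\rangle>0,$$
and the same sum with $x'$ in place of $x$ is negative. Equal profiles make the token terms cancel, so the two sums are equal. This is a contradiction.

The order of the bound follows from $N+1\le E(N)\le(N+1)^s$.

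**Attainment.** Give each level its own $s$ token coordinates $u$. Use the scores $u_i+c_{p,i}$, where $c_{p,i}=(2s^n)^i\,a(p)$. Fix an active set $P_n$ and a target vector $m$. Maximize $\sum c_{p,i}y_{p,i}$ subject to
$$0\le y_{p,i}\le1,\qquad \sum_iy_{p,i}=f,\qquad \sum_{p\in P_n}y_{p,i}=m_i .$$
This transportation problem is feasible, since $y_{p,i}=m_i/f^n$ satisfies the constraints. Its vertices are integral.

The difference of two distinct optimal vertices would contain a simple alternating cycle. The cycle can be added to one vertex and subtracted from the other, so its cost is zero. However, its cost is $\sum_i(2s^n)^i\Delta_i$, summed over distinct experts, with integers $0<|\Delta_i|<s^n$. The term with the largest $i$ dominates, so the cost is nonzero. Hence the optimum is unique.

Every solvable linear program has a strictly complementary primal-dual optimal pair (Goldman and Tucker, 1956). Here this gives multipliers $u_i$ and $\rho_p$ such that $c_{p,i}+u_i>\rho_p$ when $y_{p,i}=1$, and $c_{p,i}+u_i<\rho_p$ when $y_{p,i}=0$. The token coordinates $u$ therefore realize $m$. Proceeding from the root realizes every profile. ∎

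### A.2 Counting Bounds

For $M$ affine functions on $\mathbb R^D$, the number of patterns recording which functions are positive is at most
$$\sum_{i\le D}\binom Mi\le\big(e(1+M/D)\big)^D. \tag{2}$$

**The bound $G_1$.** There are $M=(s^L-1)/(s-1)$ paths in all. The token first determines the states of $HM$ neurons. Given these states, all scores are affine in $x$, and $\binom s2M$ comparisons determine the tree. Applying Eq. (2) twice gives
$$R(D,H,L)\le\big(e(1+HM/D)\big)^D\Big(e\big(1+\tbinom s2M/D\big)\Big)^D=2^{O(G_1)}. \tag{3}$$

**The bound $G_2$ and the width lower bound.** Fix the tree above level $n$, and put $N=f^n$. Treat $U_nx+b_n$ as a free vector in $\mathbb R^H$. For an MLP with $t$ hidden layers, apply Eq. (2) to each layer in turn, and then to the comparisons, using only the $N$ active paths. The number of reachable colorings is at most
$$\big(e(1+s^2N)\big)^{(t+1)H}. \tag{4}$$
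It is also at most $Q^N$. Multiplying over levels with $t=1$ gives $\log R=O(G_2)$.

For an ideal router, Eq. (4) must be at least $Q^N$ at $n=L-1$. This gives $tH=\Omega(f^L/L)$.

**Proof of Proposition 4.4.** Absorb the token into the bias. Level $n$ then has $W=O(H(n+1))$ parameters. Fix the tree above it. The $Hf^n$ pre-activations are affine in the parameters. Given their signs, the at most $s^2f^n$ score differences are quadratic in the parameters.

Any $M\ge W$ polynomials of degree at most 2 in $W$ variables have at most $(16eM/W)^W$ sign vectors (Warren, 1968; Goldberg and Jerrum, 1995). Apply this twice, padding the lists if needed. We obtain $2^{O(H(n+1)^2)}$ colorings at level $n$. Multiplying over levels proves the claim. ∎

### A.3 Random Paths Have Few Linear Dependencies

In A.3 and A.4, $n$ is sufficiently large, $P\subset[s]^n$ is any active set, and $N=f^n$. The set $Y\subset P$ is any subset with $|Y|\ge N/n$.

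For a set $T$ of paths, let $\Sigma_T$ be the Gram matrix of the unit vectors $e(p)/\sqrt n$, $p\in T$. We use two facts about Gram matrices of unit vectors.

- Adding a vector multiplies the determinant by its squared distance from the previous span. This factor is at most 1.
- We have $\lambda_{\min}\ge\det/e$, by the AM–GM inequality applied to the other eigenvalues.

**Lemma A.1.** *There is a constant $\kappa\in(0,1/200]$ such that the following holds with $K=\lfloor\kappa n\rfloor$. Let $y_1,\dots,y_j$ be independent and uniform in $Y$, where $1\le j\le K$. With probability at least $1-2^{-60K}$, they are distinct, and every other $y\in[s]^n$ satisfies*
$$\det\Sigma_{\{y_1,\dots,y_j,y\}}\ge2^{-20K}.$$

*Proof.* For a uniform element of $P$, each letter is uniform on $f$ values given the earlier letters. Sampling from $Y$ instead increases the probability of any event by a factor of at most $n$. Choose $\gamma\in(0,1)$ with $s^\gamma(1-f^{-2})^{1-\gamma}<1$, and put $h=\lceil\gamma n\rceil$.

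*Step 1: the sample is well conditioned.* Let $p$ be the length-$\ell$ prefix of a uniform element of $P$, and fix $z\in\mathbb R^{\ell s}$. In each block, at most one one-hot vector is at distance less than $1/\sqrt2$ from the corresponding block of $z$. Each block of $e(p)$ is therefore at distance at least $1/\sqrt2$ with conditional probability at least $1/2$.

If $\|e(p)-z\|\le\sqrt\ell/4$, at most $\ell/8$ blocks are that far. By Hoeffding's inequality, this has probability at most $e^{-\ell/4}$.

In a subspace of dimension at most $K$, the ball of radius $\sqrt\ell$ has a $\sqrt\ell/8$-net of size at most $17^K$. So $e(p)$ lies within $\sqrt\ell/8$ of a fixed such subspace with probability at most $17^Ke^{-\ell/4}$.

Apply this to each $y_i$ and the span of its predecessors, with $\ell=h$ and with $\ell=n$. Except with probability $2Kn17^Ke^{-h/4}$, both normalized Gram determinants are at least $64^{-K}$.

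Let $A$ have columns $e(y_i)$, and let $A_h$ consist of its first $h$ blocks of rows. We have $\|A\|\le n$. On the event above, $A_h$ has full column rank and its pseudoinverse satisfies $\|A_h^+\|\le8^K$.

*Step 2: no other path is near the span.* Put $\zeta=1/(5n^2)$ and $\zeta_0=\zeta/(2n8^K)$. Suppose the event of Step 1 holds, and $\|e(y)-A\mu\|\le\zeta_0$ for some $\mu$ and some $y$ outside the sample. Define $\hat\mu=A_h^+e(y_{\le h})$, where $y_{\le h}$ is the length-$h$ prefix. Then $\|\hat\mu-\mu\|\le8^K\zeta_0$, so
$$\|e(y)-A\hat\mu\|\le\zeta.$$

At least two entries of $\hat\mu$ exceed $2\zeta$ in absolute value. Otherwise $e(y)$ would be within $\zeta+2\zeta K\sqrt n<1$ of a multiple of one $e(y_i)$. This is impossible, since $e(y)$ has a 1 where $e(y_i)$ has a 0.

Fix the two indices $i,i'$ and the prefix $y_{\le h}$. There are at most $K^2s^h$ choices. Consider the event that $|\hat\mu_i|,|\hat\mu_{i'}|>2\zeta$ and every block of $A\hat\mu$ is within $\zeta$ of a one-hot vector.

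To bound its probability, condition on all other sampled paths. Replace the laws of $y_i$ and $y_{i'}$ by the uniform law on $P$, at a cost of $n^2$. Condition also on their first $h$ letters, which fixes $\hat\mu$. At each later position, their pair of letters is conditionally uniform on a product of two $f$-sets.

At least one of these $f^2$ pairs violates the event. If none did, take two choices for each letter, and let $u_{00},u_{01},u_{10},u_{11}$ be the nearby one-hot vectors. The integer vector $u_{00}+u_{11}-u_{01}-u_{10}$ has norm at most $4\zeta<1$, so it vanishes. Hence $u_{00}$ equals $u_{10}$ or $u_{01}$. This forces $\sqrt2|\hat\mu_i|\le2\zeta$ or $\sqrt2|\hat\mu_{i'}|\le2\zeta$, a contradiction.

The total failure probability is therefore at most
$$2Kn17^Ke^{-h/4}+K^2s^hn^2(1-f^{-2})^{n-h}.$$
This is at most $2^{-60K}$ for small $\kappa$ and large $n$. Outside the failure event, the determinant in the statement is at least
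$$64^{-K}\zeta_0^2/n=2^{-12K}/(100n^7)\ge2^{-20K}.\qquad∎$$

### A.4 Long Monochromatic Runs

Let $v$ be a standard Gaussian vector in $\mathbb R^{ns}$, and put $X_p=\langle v,e(p)\rangle/\sqrt n$. The vector $(X_p)_{p\in T}$ has covariance $\Sigma_T$. Set
$$k=\lfloor2^{-71}K/Q\rfloor=\Theta(n).$$
Call $v$ *tame for $Y$* if $\sum_{y\in Y}X_y^2\le8|Y|$. Given a coloring of $Y$, a *run* is an interval $I$ such that $\{y\in Y:X_y\in I\}$ has exactly $k$ elements, all of one color.

**Lemma A.2.** *For every coloring of $Y$, the probability that $v$ is tame for $Y$ and has no run is at most $2^{-K}$.*

*Proof.* We compare the true positions inside a short interval with independently resampled ones.

*Step 1: the comparison.* Put $\tau=2^{-40K}$. Fix a half-open interval $J$ of length $\tau$ and an integer $B>\tau|Y|/(32k)$. Divide $J$ into $B$ windows $I_i$ of length $\varepsilon=\tau/B$. With $\lambda=\varepsilon|Y|<32k$, our choices give
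$$B\ge2^{60K},\qquad e^{18\lambda}\le2^K,\qquad 18e\lambda/K\le2^{-60}. \tag{5}$$

Draw independent uniform labels $\omega_y\in[B]$, independently of $v$. Define
$$\Pi_i^1=\{y\in Y:X_y\in I_i\},\qquad \Pi_i^0=\{y\in Y:X_y\in J,\ \omega_y=i\}.$$
Given $v$, different paths behave independently, and $y\in\Pi_i^a$ with probability $\phi_i^a(X_y)$. Here $\phi_i^1=\mathbf 1_{I_i}$ and $\phi_i^0=\mathbf 1_J/B$. Both functions have integral $\varepsilon$.

Let $\xi(T)$ indicate that $T$ is monochromatic of size $k$, and put $Z^a=B^{-1}\sum_i\xi(\Pi_i^a)$. We claim that
$$\mathbb E(Z^1-Z^0)^2\le2^{-48K}. \tag{6}$$
The diagonal terms of the square contribute at most $1/B$. For $i\ne i'$, we must bound
$$\sum_{a,b\in\{0,1\}}(-1)^{a+b}\,\mathbb E\big[\xi(\Pi_i^a)\,\xi(\Pi_{i'}^b)\big]. \tag{7}$$

*Step 2: discard degenerate sets.* Let
$$\mathcal N=\{U\subset Y:\ |U|\le K,\ \det\Sigma_U\ge2^{-20K}\}.$$
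This family contains $\varnothing$ and is closed under taking subsets. For $U\in\mathcal N$, the Gaussian density $g_U$ of $(X_y)_{y\in U}$ satisfies
$$\sup g_U\le2^{10K},\qquad \|\nabla^2g_U\|\le\|\Sigma_U^{-1}\|\sup g_U\le e\,2^{30K}. \tag{8}$$
The Hessian bound follows by differentiating and using $e^{-u/2}\max\{u,1\}\le1$ for $u\ge0$.

Let $\partial\mathcal N$ consist of those $W\in\mathcal N$ for which $W\cup\{y\}\notin\mathcal N$ for some $y\in Y$. By Lemma A.1, it has at most $2^{-60K}|Y|^j/j!$ members of each size $j<K$. It has at most $|Y|^K/K!$ members of size $K$.

Möbius inversion gives $\xi(\Pi)=\sum_{T\subset\Pi}\hat\xi(T)$, with $|\hat\xi(T)|\le2^{|T|}$. Expand each product in Eq. (7) as a sum over $T\subset\Pi_i^a$ and $T'\subset\Pi_{i'}^b$. Keep only the terms with $U=T\cup T'\in\mathcal N$. For a fixed $U$, the absolute values of the coefficients sum to at most $(2+2+4)^{|U|}=8^{|U|}$.

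Write $\Pi=\Pi_i^a\cup\Pi_{i'}^b$. If $\Pi\in\mathcal N$, the truncation changes nothing. Otherwise, every retained $U$, including $\varnothing$, extends inside $\Pi$ to a member of $\partial\mathcal N$. The error is then at most
$$1+\sum_{U\in\mathcal N,\ U\subset\Pi}8^{|U|}\ \le\ 2\sum_{W\in\partial\mathcal N,\ W\subset\Pi}9^{|W|}.$$
By Eq. (8), $\Pr(W\subset\Pi)\le2^{10K}(2\varepsilon)^{|W|}$. Using Eq. (5), the expected error in each of the four products is at most
$$2^{10K+1}\Big(2^{-60K}e^{18\lambda}+(18e\lambda/K)^K\Big)\le4\cdot2^{-49K}.$$

*Step 3: the retained terms nearly cancel.* Fix $T,T'$ with $U=T\cup T'\in\mathcal N$, and consider
$$\Delta=\sum_{a,b}(-1)^{a+b}\Pr\big(T\subset\Pi_i^a,\ T'\subset\Pi_{i'}^b\big).$$

Suppose first that $T\cap T'\ne\varnothing$. The terms with $a=b$ vanish. In the other two, a shared path contributes a factor with integral $\varepsilon/B$. Hence $|\Delta|\le2\cdot2^{10K}\varepsilon^{|U|}/B$.

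Now suppose that $T$ and $T'$ are disjoint. If either is empty, then $\Delta=0$. Otherwise,
$$\Delta=\iint g_U(w,w')\,F(w)\,F'(w')\,dw\,dw',\qquad F(w)=\prod_{y\in T}\phi_i^1(w_y)-\prod_{y\in T}\phi_i^0(w_y),$$
with $F'$ defined in the same way from $T'$ and $i'$. The function $F$ is supported on $J^T$, has integral zero, and satisfies $\|F\|_1\le2\varepsilon^{|T|}$. The corresponding statements hold for $F'$.

Fix $w_0\in J^T$ and $w_0'\in J^{T'}$. Since both integrals are zero, we may replace $g_U(w,w')$ by
$$g_U(w,w')-g_U(w_0,w')-g_U(w,w_0')+g_U(w_0,w_0').$$
By Eq. (8), this has absolute value at most $e2^{30K}K\tau^2$ on the support. Hence $|\Delta|\le4eK2^{-50K}\varepsilon^{|U|}$. By Eq. (5), this bound also covers the overlapping case.

Since $\sum_U(8\varepsilon)^{|U|}\le e^{8\lambda}\le2^K$, Eq. (7) has absolute value at most $(16+4eK)2^{-49K}$. This proves Eq. (6) for large $n$.

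*Step 4: resampled positions contain runs.* Let $N_J=\#\{y\in Y:X_y\in J\}$, and condition on a $v$ with $k\le N_J/B<2k$. Some color has $N'\ge kB/Q$ paths in $J$. Therefore
$$\mathbb E[Z^0\mid v]\ \ge\ \binom{N'}kB^{-k}(1-1/B)^{N_J}\ \ge\ (Qe^4)^{-k}\ \ge\ 2^{-K}.$$
If $v$ has no run, then $Z^1=0$. Jensen's inequality and Eq. (6) give
$$\Pr\big(k\le N_J/B<2k\text{ and there is no run}\big)\le2^{-46K}. \tag{9}$$

Finally, partition $[-4,4)$ into $8/\tau$ intervals of length $\tau$. If $v$ is tame, at least half of $Y$ falls in $[-4,4)$. One of these intervals therefore has $N_J\ge\tau|Y|/16\ge k$. For this interval, some power of two $B\le N$ satisfies $k\le N_J/B<2k$, and hence $B>\tau|Y|/(32k)$. A union bound in Eq. (9) over $J$ and $B$ gives probability at most
$$8\cdot2^{40K}(1+\log N)\,2^{-46K}\le2^{-K}.\qquad∎$$

### A.5 Proof of Theorem 4.2

**Interval rules.** A *rule* consists of a fixed linear function $X$ of $e(p)$ and a fixed color $S$. Let $g>0$ be at most the smallest gap between distinct values of $X$ on $[s]^n$. With two token coordinates $\alpha\le\beta$, four neurons compute
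$$\psi=\frac{(X-\alpha+g)_+-(X-\alpha)_+-(X-\beta)_++(X-\beta-g)_+}{g}.$$
If $\alpha$ and $\beta$ are values of $X$, then $\psi=\mathbf 1[\alpha\le X\le\beta]$ on every path. Taking both large switches the rule off. So the token can make the rule fire on the paths in any interval.

For a list of $q$ rules with colors $S^{(j)}$, use the scores
$$z=\sum_{j=1}^q3^{-j}\psi_j\mathbf 1_{S^{(j)}}+3^{-q-1}\mathbf 1_{S_0}.$$
Each coefficient exceeds the sum of the later ones. The router therefore selects the color of the first rule that fires, or $S_0$ if none fires. The list uses $4q$ neurons and $2q$ token coordinates.

**Lemma A.3.** *There is a constant $C_0\ge4$ with the following property. For every $n\ge0$, one level-$n$ router, with at most $C_0f^n/(n+1)$ neurons and at most as many token coordinates, realizes every coloring of every active set.*

*Proof.* Put $N=f^n$. By repeating each linear function once for each color, we let the token choose a rule's color as well. This multiplies the number of rules by $Q$. An address rule can fire on any single path, so bounded $n$ is handled by enlarging $C_0$.

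For large $n$, let $q$ be the least multiple of $n^2$ that is at least $4N/k$. Draw independent Gaussian vectors $v_1,\dots,v_q$, giving functions $X_{j,p}$. Split the indices into consecutive groups of size $n^2$. We have $\Pr(\chi^2_m>2m)\le(2/e)^{m/2}$. A union bound shows that, with probability $1-o(1)$,
$$\sum_{j\in\text{group}}X_{j,p}^2\le2n^2\quad\text{for every group and every }p\in[s]^n. \tag{10}$$

Fix a colored active set $P$, and start with $Y=P$. At step $j$, if $v_j$ has a run for $Y$, assign that interval and its color to rule $j$, and delete its $k$ paths from $Y$. Otherwise switch rule $j$ off. Once $|Y|<N/n$, stop and switch off the remaining rules. Every deleted path receives its correct color from the first rule that fires on it. No rule fires on a path still in $Y$.

Call an executed step *unlucky* if $v_j$ is tame for the current $Y$ but has no run. By Lemma A.2, this has conditional probability at most $2^{-K}$ given the past. The probability of at least $q/4$ unlucky steps is therefore at most $2^q2^{-Kq/4}\le2^{-Kq/8}$.

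There are at most $Q^{2N}$ colored active sets, and $Kq/8\ge2^{70}QN$. We can thus fix vectors that satisfy Eq. (10) and give fewer than $q/4$ unlucky steps for every colored active set.

With these vectors, the process always reaches $|Y|<N/n$. Suppose it does not, and let $Y_0$ be the remaining set at the start of a group. By Eq. (10), at least half of the indices $j$ in the group satisfy
$$\sum_{y\in Y_0}X_{j,y}^2\le4|Y_0|.$$
The group deletes at most $n^2k\le|Y_0|/2$ paths, so each such $v_j$ is tame at its own step. Thus at least $q/2$ steps are tame. At most $N/k\le q/4$ steps find a run, which leaves at least $q/4$ unlucky steps. This is a contradiction.

Append $\lceil N/n\rceil$ address rules to color the remaining paths. The total number of rules is $Q(q+\lceil N/n\rceil)=O(N/n)$. ∎

Apply Lemma A.3 at every level, using disjoint token coordinates. The resulting router is ideal. Its width and token dimension are at most
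$$\sum_{n<L}\frac{C_0f^n}{n+1}=O(f^L/L).$$
Further hidden layers can pass the nonnegative activations through unchanged, so the same width suffices for any $t\ge1$. The converse was proved in A.2. ∎

### A.6 Proof of Theorem 4.3

The upper bounds were proved in A.2. For the lower bound, we first treat a single level.

**Lemma A.4.** *For all $w\ge1$ and $n\ge0$, there is a level-$n$ router, with at most $w$ neurons and $w$ token coordinates, that realizes $2^{\Omega(\min\{f^n,\,w(n+1)\})}$ colorings on every active set.*

*Proof.* Put $N=f^n$.

Suppose $w<C_0$. Use the scores $\mathbf 1_{S_0}+2(x-a(p))_+\mathbf 1_{S_1}$. Integer values of $x$ give $N+1$ colorings, and $\log(N+1)=\Omega(n+1)$.

Suppose $C_0\le w\le\sqrt N$. Use $r=\lfloor w/4\rfloor$ address rules of color $S_1$. They give at least $\binom Nr\ge N^{r/2}$ colorings.

In the remaining case, let $h\le n$ be the largest integer with $C_0f^h/(h+1)\le w$. Apply Lemma A.3 to the last $h$ letters of the path. The active paths with one fixed prefix of length $n-h$ form an active set of level $h$, so we obtain at least $Q^{f^h}$ colorings. This suffices if $h=n$. Otherwise, maximality gives
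$$f^{h+1}>w(h+2)/C_0>f^{n/2}/C_0.$$
It follows that $h+2=\Omega(n+1)$, and then that $f^h=\Omega(w(n+1))$. ∎

**Case $D>H$.** Here $G_1\le2DL$. Put $\beta_n=\min\{f^n,H(n+1)\}$, which is nondecreasing in $n$. Put $r=\min\{L,\lfloor D/H\rfloor\}$.

Apply Lemma A.4 with $w=H$ at each of the last $r$ levels, using disjoint token coordinates. Make the other levels constant. The lemma holds for every active set, so the counts multiply. Thus $\log R=\Omega(G)$, where $G=\sum_{n=L-r}^{L-1}\beta_n$. There are three possibilities.

- If $r\ge L/2$, then $G\ge G_2/2$.
- If $\beta_n=f^n$ at one of the last $r$ levels, the omitted levels sum to at most $f^n$. Again $G\ge G_2/2$.
- Otherwise $r\ge D/(2H)$, and each of the $r$ terms is at least $HL/2$. Then $G\ge DL/4\ge G_1/8$.

**Case $D\le H$.** Make all levels except the last constant, and put $N=f^{L-1}\ge G_2/2$. Lemma A.4 with $w=D$ gives
$$\log R=\Omega(\min\{N,DL\}). \tag{11}$$
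This suffices if $H<12D$.

Otherwise, put $b=\lfloor\frac12\log(H/(3D))\rfloor\ge1$, so that $b=\Theta(\log(1+H/D))$. Divide $\min\{N,Db\}$ active paths into $D$ blocks of size at most $b$. Assign the paths of block $j$ to distinct bits of the token coordinate $x_j\in\{0,\dots,2^b-1\}$.

Three neurons compute $\Lambda(u)=(u+1)_+-2u_++(u-1)_+$, which on the integers is the indicator of zero. For each block $j$, each path $p'$ in it, and each $b$-bit integer $u$ whose bit for $p'$ is 1, add
$$2\,\Lambda\big(x_j-u+2^b(a(p)-a(p'))\big)\,\mathbf 1_{S_1}$$
to the base scores $\mathbf 1_{S_0}$. This term is nonzero exactly when $x_j=u$ and $p=p'$. Each bit therefore controls the color of its own path.

The construction uses at most $3Db2^b\le3D4^b\le H$ neurons and gives $\log R\ge\min\{N,Db\}$. Averaging this bound with Eq. (11) yields
$$\log R=\Omega(\min\{N,G_1\})=\Omega(\min\{G_1,G_2\}).\qquad∎$$
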